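\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Optimal Learning Curves in Ridge Bandits: Self-Localizing Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
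\maketitle

\begin{abstract}
In a ridge bandit, a learner plays vectors in the unit ball of $\R^d$ and observes a noisy function $f$ of their overlap with a hidden direction. How quickly this overlap can grow is an open problem: the known lower bound on the time required depends on the values of $f$, the known upper bound depends on its derivative, and they can differ by a factor of almost $d$. We show that the governing quantity is the oscillation of $f$ over windows of width $d^{-1/2}$. It gives a lower bound for every link. For monotone links, it also gives an upper bound that matches up to constants, apart from the cost of passing the overlaps that occur by chance. As one consequence, the burn-in time of bandit phase retrieval is $\Theta(d^2\log d)$. For smooth links we go further and compute the exact high-dimensional limits of the burn-in time and the minimax regret, which are values of a scalar control problem. They are attained by a stochastic gradient method that certifies its own overlap. Our main tool is a recursive envelope, similar to one recently developed for stopping stochastic gradient descent, which we use to bound the progress of all policies.
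\end{abstract}

\section{Introduction}

Ridge bandits are a basic model of learning by interaction with a nonlinear reward. The mean reward of an action $a$ is $f(\inner{a}{\theta})$, where the link $f$ is known and the unit vector $\theta\in\R^d$ is not. The model includes linear bandits \cite{RT10} and bandit phase retrieval \cite{LH21,H21}. A random action has overlap of order $d^{-1/2}$ with $\theta$, and the link may be almost flat there. The learner must therefore use what little it knows to reach actions that reveal more. This \emph{burn-in} period can account for most of the regret.

Rajaraman, Han, Jiao and Ramchandran \cite{RHJR24} bounded the number $T^\star$ of rounds needed to reach overlap $1/2$. For an odd increasing link, their bounds read, up to logarithmic factors,
\begin{equation}\label{eq:known}
d\int_{\sqrt{\log T^\star/d}}^{1/2}\frac{r\,dr}{f(r)^2}
\;\lesssim\; T^\star\;\lesssim\;
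d^2\int_{1/\sqrt d}^{1/2}\frac{r\,dr}{\max_{1/\sqrt d\le y\le r}\ \min_{y/2\le z\le y}f'(z)^2}.
\end{equation}
They leave the gap between the two sides open. The integrands differ by a factor of order $dr^2$ even for power functions, so the bounds describe different learning curves. This raises the question that we study:

\begin{center}
\emph{How fast can a policy increase its overlap with the hidden direction?}
\end{center}

The difficulty is a circularity. The information that an action provides depends on its position relative to $\theta$, and that position depends on the information already gathered.

Aolaritei, L\'evy, Bach and Jordan \cite{ALBJ26} resolve a circularity of this kind in order to stop stochastic gradient descent (SGD). They begin with a latent time-uniform bound whose intrinsic time involves the unknown errors. They remove the unknown directions through an eigenvalue of a minibatch second-moment matrix, and replace the unknown distances by envelopes obtained at earlier steps. An induction on a single event then validates all the envelopes. We adapt this self-localizing recursion to certify the overlap in Section~\ref{sec:alg}. Our lower bounds have a similar structure, with accumulated information as the intrinsic time. The resulting envelopes limit what any policy can have learned.

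\subsection{Problem formulation}

Let $d\ge16$, let $\theta\in\R^d$ be a unit vector, and let $f:[-1,1]\to\R$ be bounded and measurable. In round $t$ the learner chooses $a_t$ with $\norm{a_t}\le1$ and observes
\[
Y_t=f(m_t)+\varepsilon_t,\qquad m_t:=\inner{a_t}{\theta},
\]
where the $\varepsilon_t$ are independent standard Gaussian variables. A policy chooses $a_t$ as a measurable function of the earlier observations and an independent seed. After $T$ rounds, $a_{T+1}$ serves as its estimate. Under $\Prob$ the vector $\theta$ is uniform on the sphere. All our upper bounds hold for each fixed $\theta$.

In Section~\ref{sec:general} the link may be discontinuous and may depend on $d$. The later sections use the following condition.

\begin{assumption}[Smooth link]\label{ass:smooth}
The link belongs to $C^3[-1,1]$, does not depend on $d$, and satisfies $f'(0)\ne0$.
\end{assumption}

We consider two performance measures.

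\medskip
\noindent\textbf{Burn-in time.}
For $x\in(0,1)$, let $T^\star(x)$ be the least $T$ for which some policy achieves $\Prob(|m_{T+1}|\ge x)\ge2/3$.

\medskip
\noindent\textbf{Minimax cost.}
Let $\ell:[-1,1]\to\R$ and $\Psi:[0,1]\to\R$ be continuous, with $\Psi$ nonincreasing. For $\tau>0$ and $T=\lceil\tau d^2\rceil$, define
\[
J_d(\tau):=\inf_{\text{policies}}\ \sup_\theta\ \E_\theta\Big[\frac1{d^2}\sum_{t=1}^T\ell(m_t)+\Psi(m_{T+1}^2)\Big].
\]
With $\ell=\max f-f$ and $\Psi=0$, the quantity $d^2J_d(\tau)$ is the minimax regret. A nonzero $\Psi$ also charges for the final estimation error.

\subsection{Contributions}

\begin{itemize}
\item[(i)] \textbf{The burn-in time under arbitrary links.}
Put $h:=d^{-1/2}$ and define
\begin{equation}\label{eq:omega}
\omega(r):=\sup\big\{|f(y)-f(y')|:\ |y|,|y'|\le\min\{r,1\},\ |y-y'|\le h\big\},
\qquad
\cT(x_0,x):=d\int_{x_0}^{x}\frac{r\,dr}{\omega(r)^2}.
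\end{equation}
We show that $\cT$ bounds the burn-in time from below for every link, and from above for every nondecreasing link (Theorem~\ref{thm:burnin}). The two bounds differ only in universal constants and in their treatment of overlaps below $\sqrt{\log T^\star/d}$. Since $\omega(r)\le h\sup_{|y|\le r}|f'(y)|$, this includes a lower bound in terms of the derivative. Both sides of \eqref{eq:known} can be loose by a power of $d$.

\item[(ii)] \textbf{A necessary logarithm in phase retrieval.}
For $f(m)=m^2$ we prove that $T^\star(1/2)\asymp d^2\log d$. No policy has regret $O(d\sqrt T)$ uniformly in $d$ and $T$ (Corollary~\ref{cor:phase}).

\item[(iii)] \textbf{Exact limits under smooth links.}
As $d\to\infty$, the minimax cost converges to the value of a control problem with dynamics
\begin{equation}\label{eq:ode}
\dot q=(1-q)^2\,(1-v^2)\,f'(v\sqrt q)^2,\qquad |v|\le1
\end{equation}
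(Theorem~\ref{thm:limit}). Time is measured in units of $d^2$ rounds, $q$ is the squared overlap of the best estimate, and $v\sqrt q$ is the overlap of the action played. We deduce an explicit integral for the burn-in constant and an explicit formula for the minimax regret of the linear bandit on the sphere.

\item[(iv)] \textbf{A self-certifying optimal algorithm.}
A stochastic gradient method attains these limits. It carries an observable confidence sequence for its overlap, whose width vanishes as $d\to\infty$. Certifying a given overlap therefore takes asymptotically no longer than reaching it.
\end{itemize}

\subsection{Related work}

\noindent\textbf{Recursive envelopes and information bounds.}
Self-bounding variance arguments for SGD appear in \cite{RSS12,HLPR19}. The observable recursion that we adapt in Section~\ref{sec:alg} comes from \cite{ALBJ26}, whose spectral relaxation has an analog in Section~\ref{sec:smooth}. Bonnerjee and Ramdas \cite{BR26} extend that recursion to other iterative algorithms, and allow the drift to depend on earlier envelopes. These works bound the error of a given algorithm from above, whereas our envelopes bound the error of every policy from below.

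The van Trees inequality \cite{GL95} gives lower bounds in expectation, which are too weak to be iterated in our setting. Our substitutes use the method of mixtures \cite{PKL04} and the device of revealing linear side information, familiar from pinning and stochastic localization \cite{RT12,EM22}.

\medskip
\noindent\textbf{Ridge bandits.}
The closest work is \cite{RHJR24}. Its lower bound already uses a recursion in which earlier bounds on the overlap limit the next increment of information. That increment is charged for the whole range of $f$ over the attainable overlaps. We localize a second time, around a running estimate, and charge only for a window of width $h$. Our upper bound for monotone links follows their plan of growing the overlap in stages, and adds a noisy bisection \cite{KK07} to find the best window. Rajaraman and Han \cite{RH26} analyze SGD in this model.

For phase retrieval, the regret is known to be $d\sqrt T$ up to logarithmic factors \cite{LH21,H21}. Linear bandits on the ball are understood up to constant factors \cite{RT10,DM12}, and we know of no earlier exact limit for them. Our smooth-link algorithm combines one-point gradient estimates \cite{FKM05} with stepsizes in the style of optimal online learning in statistical physics \cite{KC92,O98}, where the norm of the iterate tracks its overlap.

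\subsection{Organization and notation}

\noindent\textbf{Organization.}
Section~\ref{sec:general} treats arbitrary links, and Section~\ref{sec:smooth} refines the envelope for smooth ones. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:limits} derives the exact limits. Proofs appear in Appendix~\ref{app:proofs}, with two supporting lemmas in Appendix~\ref{app:support}.

\medskip
\noindent\textbf{Notation.}
Vector norms are Euclidean, and $\Pi_W$ is the orthogonal projection onto $W$. For smooth links, $L:=\max|f'|$. The positive constants $c,C$ may change between occurrences. They are universal in Section~\ref{sec:general}, and afterwards may depend on $f$, $\tau$ and the schedule of the algorithm.

\section{Envelopes under Arbitrary Links}\label{sec:general}

We begin with a concentration bound for links whose oscillation is controlled on the whole line. The sum of the squared oscillations acts as the intrinsic time.

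\begin{lemma}[Exponential moment of the overlap]\label{lem:mgf}
Let $f_1,\dots,f_t:\R\to\R$ be fixed measurable functions satisfying
\begin{equation}\label{eq:coarse}
|f_s(y)-f_s(y')|\le\omega_s\big(1+\sqrt d\,|y-y'|\big),\qquad y,y'\in\R.
\end{equation}
If the observations are $Y_s=f_s(m_s)+\varepsilon_s$, then every policy satisfies
\[
\E\exp\big(d\,m_{t+1}^2/64\big)\le3\exp\Big(177\sum_{s\le t}\omega_s^2\Big).
\]
\end{lemma}

The proof attaches to each action a linear observation that is a constant factor stronger than the real one. These observations yield a running estimate of $\theta$. The extra information in the real observations is controlled by the error of that estimate, which is in turn controlled by the information in the linear observations.

\subsection{Overlap of the actions}

Taking $\omega_s=\omega(1)$ would let the learner use the steepest part of the link from the first round. Instead, we feed each envelope into the later increments of the intrinsic time. For $\alpha\in(0,1)$, define $U_t>0$ recursively by
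\begin{equation}\label{eq:U}
U_t^2:=\frac{64}{d}\Big[\log\frac{3t(t+1)}{\alpha}+177\sum_{s<t}\omega(U_s)^2\Big].
\end{equation}

\begin{theorem}[Envelope for $|m_t|$]\label{thm:envelope}
For every link and every policy,
\[
\Prob\big(\forall t\ge1:\ |m_t|\le U_t\big)\ge1-\alpha.
\]
\end{theorem}

\subsection{Burn-in time}

Integrating \eqref{eq:U} gives a lower bound on the burn-in time. For monotone links, a policy can follow the envelope up to a constant factor in time.

\begin{theorem}[Burn-in time]\label{thm:burnin}
Let $d$ exceed a universal constant.
\begin{itemize}
\item[(i)] For any link, suppose that $T=T^\star(x)$ is finite, and let $x_0^2:=64\log(6(T+1)(T+2))/d$. If $x>x_0$, then
\[
T^\star(x)\ge c\,\cT(x_0,x).
\]
\item[(ii)] If $f$ is nondecreasing, $|f|\le1$ and $2h\le x\le1/2$, then
\[
T^\star(x)\le C\,\cT(h,x)+\frac{C\log^3d}{\omega(h)^2}.
\]
\end{itemize}
\end{theorem}

The largest overlap among $T$ random actions has order $x_0$, and the theorem does not determine the cost of reaching this level in general. If $x\ge2x_0$, monotonicity of $\omega$ shows that the two bounds differ by a factor of at most $C(\omega(2x_0)/\omega(h))^2\log^3d$. They agree up to a constant whenever overlaps above $x_0$ account for a constant fraction of the upper bound.

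\begin{remark}[Comparison with the earlier bounds]
Let $M=\lceil d^{1/4}\rceil$ and $f(y)=(y+\lfloor My\rfloor/M)/2$. Then $\omega(r)\asymp1/M$ for all $r>0$, so $T^\star(1/2)\asymp d^{3/2}$. The expressions based on function values and on derivatives in \eqref{eq:known} give $d$ and $d^2$, up to logarithms. \hfill$\clubsuit$
\end{remark}

No logarithm multiplies the sum in \eqref{eq:U}, so the envelope can also detect logarithmic factors.

\begin{corollary}[Bandit phase retrieval]\label{cor:phase}
Let $f(m)=m^2$ and let $d$ be large. Then $T^\star(1/2)\asymp d^2\log d$. Moreover, at $T=\lfloor c\,d^2\log d\rfloor$, every policy has expected regret at least $3T/8\asymp d\sqrt{T\log d}$.
\end{corollary}

\section{Refined Envelopes under Smooth Links}\label{sec:smooth}

Theorem~\ref{thm:envelope} credits the learner with the full length of every action. Yet the component of an action along a direction that is played repeatedly adds almost nothing. An exact bound must discard that component, without knowing how the policy chooses its directions. We identify these directions from the spectrum of the actions.

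Fix $\tau>0$ and an integer $k\ge1$, and let $T=\lceil\tau d^2\rceil$. Divide the rounds into consecutive blocks of length $B:=\lceil d^2/k\rceil$. Let $E_j$ be spanned by $k$ leading eigenvectors of the second-moment matrix $B^{-1}\sum_{s\in\text{block }j}a_sa_s^\top$. This matrix has trace at most one, so
\begin{equation}\label{eq:spectral}
\frac1B\sum_{s\in\text{block }j}\inner{a_s}{y}^2\le\frac{\norm y^2}{k}\qquad\text{for every }y\perp E_j.
\end{equation}
For $0\le t\le T$, define
\[
W_t:=\operatorname{span}(a_{t+1})+\sum_{j:\,jB\le t}E_j,\qquad P_t:=I-\Pi_{W_t}.
\]
The subspace $W_t$ is determined by the seed and $Y_1,\dots,Y_t$, and its dimension is bounded independently of $d$. The squared distance from $\theta$ to $W_t$ and the intrinsic time are
\[
Z_t:=\norm{P_t\theta}^2,\qquad V_t:=\frac1{d^2}\sum_{s\le t}\norm{P_ta_s}^2f'(m_s)^2.
\]

\begin{proposition}[Latent bound for $Z_t$]\label{prop:latent}
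Suppose Assumption~\ref{ass:smooth} holds. There is a constant $C$, independent of $k$, such that
\[
\Prob\big(\forall t\le T:\ 1/Z_t\le1+V_t+C/\sqrt k\big)\longrightarrow1
\]
as $d\to\infty$, uniformly over policies.
\end{proposition}

It remains to bound $V_t$. An action with large overlap must spend much of its length inside $E_j$, and how much depends on the distance from $\theta$ to $E_j$. Earlier envelopes control that distance. To state the resulting recursion, put
\[
G(m,g):=\Big(1-m^2\,\frac{1+g}{g}\Big)_+f'(m)^2.
\]
For $\kappa\in(0,1]$, define $g$ and $q$ on $[0,T/d^2]$ by
\begin{equation}\label{eq:g}
g(0)=\kappa,\qquad \dot g(\sigma)=G\big(m_{\lceil\sigma d^2\rceil},g(\sigma)\big),\qquad q:=\frac{g}{1+g}.
\end{equation}
The solution is unique, because $G$ is nonnegative and is Lipschitz in $g$ on $[\kappa,\infty)$.

\begin{theorem}[Refined envelope for $m_t^2$]\label{thm:refined}
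Suppose Assumption~\ref{ass:smooth} holds, and fix $\tau$ and $\kappa$. Then
\[
\Prob\big(\forall t\le T:\ m_{t+1}^2\le q(t/d^2)\big)\longrightarrow1
\]
as $d\to\infty$, uniformly over policies.
\end{theorem}

On this event, $v(\sigma):=m_{\lceil\sigma d^2\rceil}/\sqrt{q(\sigma)}$ lies in $[-1,1]$, and $(v,q)$ solves \eqref{eq:ode}. The realized overlaps of any policy thus form a trajectory of the control system, started arbitrarily close to zero.

\section{A Self-Certifying Algorithm}\label{sec:alg}

We now construct a policy that follows a prescribed trajectory. Let $n:=d-1$ and $\mu_1:=0$. In round $t$, put
\[
x_t:=\mu_t/\norm{\mu_t},\qquad \rho_t:=\min\{1,\norm{\mu_t}\},
\]
where $x_t$ is any fixed unit vector if $\mu_t=0$. Choose a predictable $v_t\in[-1,1]$, set $s_t:=(1-v_t^2)^{1/2}$, and draw $w_t$ uniformly from the unit sphere of $x_t^\perp$. The action and the update are
\begin{equation}\label{eq:alg}
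a_t=v_tx_t+s_tw_t,\qquad
\mu_{t+1}=\mu_t+\eta_t\big(Y_t-f(v_t\rho_t)\big)w_t,\qquad
\eta_t:=\frac{(1-\rho_t^2)\,s_tf'(v_t\rho_t)}{n}.
\end{equation}

Let $r_t:=\inner{x_t}{\theta}$. The conditional drift of $\inner{\mu_t}{\theta}$ equals $H_t(r_t)$, where
\[
H_t(r):=\eta_t\,\E\big[\zeta f(v_tr+s_t\zeta)\big]
\]
and $\zeta$ is $\sqrt{1-r^2}$ times one coordinate of a uniform unit vector in $\R^n$. The function $H_t$ is observable, but $r_t$ is not. We therefore let $r$ range over an interval certified at the previous step. Put $K:=1+2\max|f|$ and $\cC_1:=[-1,1]$, and define
\begin{align*}
b_t&:=\frac{3KL}{\sqrt n}\Big[\log\frac2\alpha+\sum_{i\le t}\frac{\eta_i^2}{L^2}\max_{r\in\cC_i}(1-r^2)\Big],\\
\cC_{t+1}&:=\Big\{r\in[-1,1]:\ \sum_{i\le t}\min_{\cC_i}H_i-b_t\le\norm{\mu_{t+1}}\,r\le\sum_{i\le t}\max_{\cC_i}H_i+b_t\Big\}.
\end{align*}
An empty interval is replaced by $[-1,1]$.

\begin{theorem}[Observable confidence sequence for $r_t$]\label{thm:certificate}
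Suppose Assumption~\ref{ass:smooth} holds. For every $\theta$ and $\alpha\in(0,1)$,
\[
\Prob_\theta(\forall t\ge1:\ r_t\in\cC_t)\ge1-\alpha.
\]
\end{theorem}

Call $v:[0,\tau]\to[-1,1]$ a \emph{regular schedule} if it is continuous and vanishes on some interval $[0,\sigma_0]$ with $\sigma_0>0$. For such a schedule, \eqref{eq:ode} has a unique solution with $q(0)=0$. Indeed, its right side is Lipschitz in $q$ while $v=0$, and $q\ge q(\sigma_0)>0$ afterwards.

\begin{proposition}[Width of the confidence sequence]\label{prop:track}
Suppose Assumption~\ref{ass:smooth} holds. Let $v$ be a regular schedule with solution $q$, take $v_t=v((t-1)/d^2)$, and let $\alpha\ge1/d$. With probability at least $1-\alpha-o(1)$, uniformly in $\theta$ and simultaneously for all $d^{5/3}\le t\le T+1$, we have $r_t\in\cC_t$ and
\[
\max_{r\in\cC_t}|r-\rho_t|\le Cd^{-1/6},\qquad \rho_t^2=q\big(\min\{t/d^2,\tau\}\big)+o(1).
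\]
\end{proposition}

\section{Exact Limits}\label{sec:limits}

\begin{definition}[Admissible pair]
A pair $(v,q)$ on $[0,\tau]$ is \emph{admissible} if $v$ is measurable, $q$ is absolutely continuous, $q(0)=0$, and \eqref{eq:ode} holds almost everywhere. Its cost is $\int_0^\tau\ell(v\sqrt q)\,d\sigma+\Psi(q(\tau))$. Let $J(\tau)$ be the infimum of these costs.
\end{definition}

\begin{theorem}[Limit of the minimax cost]\label{thm:limit}
Under Assumption~\ref{ass:smooth}, $J_d(\tau)\to J(\tau)$ as $d\to\infty$, for every $\tau>0$.
\end{theorem}

If a fixed $C^3$ link has $f'(0)=0$, then $\omega(r)\le Crh$. Theorem~\ref{thm:envelope} then shows that all overlaps tend to zero in probability over $\tau d^2$ rounds. Assumption~\ref{ass:smooth} therefore covers every such link for which anything is learned on this time scale.

\begin{corollary}[Exact burn-in time]\label{cor:exact}
Under Assumption~\ref{ass:smooth}, for every $x\in(0,1)$,
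\[
\frac{T^\star(x)}{d^2}\longrightarrow\tau^\star(x):=\int_0^{x^2}\frac{dq}{(1-q)^2\,\max_{|v|\le1}(1-v^2)f'(v\sqrt q)^2}.
\]
For each $\tau>\tau^\star(x)$, some regular schedule produces the certificate $\cC_{T+1}\subseteq[x,1]$ with probability at least $1-\alpha-o(1)$.
\end{corollary}

\begin{corollary}[Linear bandits]\label{cor:linear}
For $f(m)=m$, the minimax regret over $\lceil\tau d^2\rceil$ rounds is $(R(\tau)+o(1))\,d^2$, where
\[
R(\tau)=\min_{0\le\nu<1}\Big\{(1-\nu)\tau+\frac12\Big(\frac{\nu^3}{1-\nu^2}-\nu+\frac{\arcsin\nu}{\sqrt{1-\nu^2}}\Big)\Big\}.
\]
Moreover, $R(\tau)\sim\sqrt\tau$ as $\tau\to\infty$.
\end{corollary}

Thus the familiar rate $d\sqrt T$ has leading constant one when $\norm\theta=1$, with the limit in $d$ taken before the limit in $T/d^2$.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proofs of Section~\ref{sec:general}}

\subsubsection{Proof of Lemma~\ref{lem:mgf}}

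Write $\theta=z/\norm z$ with $z\sim N(0,I_d)$. Put $\Omega:=\sum_{s\le t}\omega_s^2$ and $\beta:=480\,\Omega$. Just before $Y_s$, generate a side observation
\[
Y_s'=\inner{u_s}{z}+\varepsilon_s',\qquad u_s:=\sqrt{480}\,\omega_sa_s,
\]
with fresh standard Gaussian noise. The policy does not see it. Note that $\sum_s\norm{u_s}^2\le\beta$. Define
\[
A_s:=I+\sum_{i\le s}u_iu_i^\top,\qquad \hat z_s:=A_s^{-1}\sum_{i\le s}u_iY_i'.
\]
Let $\Q$ be the law of the same experiment, except that $Y_s=f_s(h\inner{a_s}{\hat z_s})+\varepsilon_s$. Under $\Q$, only the side observations contribute factors involving $z$ to the likelihood. Hence, given the seed and all observations through round $s$, the law of $z$ is $N(\hat z_s,A_s^{-1})$.

\medskip
\noindent\emph{Step 1: the overlap under $\Q$.}
Given the earlier observations, $\hat z_s-\hat z_{s-1}$ is centered Gaussian with covariance $A_{s-1}^{-1}-A_s^{-1}$. With $\Sigma:=I-A_t^{-1}$, it follows that $\E_\Q\exp(\inner{\lambda}{\hat z_t}-\lambda^\top\Sigma\lambda/2)=1$ for all $\lambda\in\R^d$. Integrating over $\lambda\sim N(0,I)$ gives
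\[
\E_\Q\Big[\det(I+\Sigma)^{-1/2}\exp\big(\tfrac12\hat z_t^\top(I+\Sigma)^{-1}\hat z_t\big)\Big]=1.
\]
Since $0\preceq\Sigma\preceq I$ and $\tr\Sigma\le\tr(A_t-I)\le\beta$, we obtain
\begin{equation}\label{eq:zhat}
\E_\Q e^{\norm{\hat z_t}^2/4}\le e^{\beta/2}.
\end{equation}
The variable $\inner{a_{t+1}}{z-\hat z_t}$ is conditionally centered Gaussian with variance at most one. Using $\inner{a_{t+1}}z^2\le2\norm{\hat z_t}^2+2\inner{a_{t+1}}{z-\hat z_t}^2$, we conclude that
\begin{equation}\label{eq:overlapQ}
\E_\Q e^{\inner{a_{t+1}}{z}^2/8}\le\sqrt2\,e^{\beta/2}.
\end{equation}

\noindent\emph{Step 2: the tracking error under $\Q$.}
Let $\imath$ be the logarithm of the ratio of the posterior density to the prior density, evaluated at $z$. Since $A_t\succeq I$ and $\log\det A_t\le\beta$,
\[
\imath\le\tfrac12\beta+\tfrac12\norm z^2-\tfrac12\norm{z-\hat z_t}^2
=\tfrac12\beta+\tfrac12\norm{\hat z_t}^2+\inner{\hat z_t}{z-\hat z_t}.
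\]
Conditioning on the observations and applying \eqref{eq:zhat} yields
\[
\E_\Q e^{\imath/3}\le e^{\beta/6}\,\E_\Q e^{(1/6+1/18)\norm{\hat z_t}^2}\le e^{2\beta/3}.
\]

Put $e_s:=\inner{u_s}{z-\hat z_{s-1}}$ and $p_s:=u_s^\top A_{s-1}^{-1}u_s$. By Bayes' rule, $e^{\imath}$ is the product over $s$ of the likelihood ratios of $N(\inner{u_s}z,1)$ to $N(\inner{u_s}{\hat z_{s-1}},1+p_s)$ at $Y_s'$. The Hellinger affinity of these two laws is at most $\exp(-e_s^2/(4(2+p_s)))$. Conditioning successively on $z$ and the past, we get
\[
\E_\Q e^{\mathcal H-\imath/2}\le1,\qquad \mathcal H:=\sum_{s\le t}\frac{e_s^2}{4(2+p_s)}.
\]
Since $\frac25\mathcal H=\frac25(\mathcal H-\imath/2)+\frac35(\imath/3)$, H\"older's inequality gives $\E_\Q e^{2\mathcal H/5}\le e^{2\beta/5}$.

The least-squares update satisfies $\inner{u_s}{z-\hat z_s}=(e_s-p_s\varepsilon_s')/(1+p_s)$. By convexity of the square,
\[
\mathcal E:=\sum_{s\le t}\inner{u_s}{z-\hat z_s}^2
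\le\sum_{s\le t}\frac{e_s^2+p_s(\varepsilon_s')^2}{1+p_s}
\le8\mathcal H+\sum_{s\le t}\min\{1,480\,\omega_s^2\}(\varepsilon_s')^2.
\]
For $0\le x\le1/4$ we have $\E e^{x(\varepsilon_s')^2}\le e^{2x}$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:tracking}
\E_\Q e^{\mathcal E/40}\le e^{\beta/5}e^{\beta/20}=e^{\beta/4}.
\end{equation}

\noindent\emph{Step 3: return to $\Prob$.}
Let $\mathcal G:=\{|\norm z-\sqrt d|\le2\}$ and $\delta_s:=f_s(m_s)-f_s(h\inner{a_s}{\hat z_s})$. On $\mathcal G$ we have $|\sqrt d\,m_s-\inner{a_s}z|\le2$. By \eqref{eq:coarse}, it follows that $|\delta_s|\le\omega_s(3+|\inner{a_s}{z-\hat z_s}|)$, and hence
\[
6\sum_s\delta_s^2\le108\,\Omega+\mathcal E/40\qquad\text{on }\mathcal G.
\]
In terms of the noise under $\Q$, the likelihood ratio is $\Lambda:=d\Prob/d\Q=\exp\sum_s(\delta_s\varepsilon_s-\delta_s^2/2)$. The variable $\exp\sum_s(4\delta_s\varepsilon_s-8\delta_s^2)$ has mean one. Cauchy--Schwarz and \eqref{eq:tracking} thus give
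\[
\E_\Q[\mathbf 1_{\mathcal G}\Lambda^2]\le\Big(\E_\Q\big[\mathbf 1_{\mathcal G}e^{6\sum_s\delta_s^2}\big]\Big)^{1/2}\le e^{54\Omega+\beta/8}.
\]
A further application of Cauchy--Schwarz, with \eqref{eq:overlapQ}, yields
\[
\E\big[\mathbf 1_{\mathcal G}e^{\inner{a_{t+1}}z^2/16}\big]\le2^{1/4}e^{27\Omega+5\beta/16}=2^{1/4}e^{177\Omega}.
\]
Because $d\ge16$, we have $\inner{a_{t+1}}z^2\ge d\,m_{t+1}^2/4$ on $\mathcal G$. Under $\Prob$, the event $\mathcal G$ is independent of $(\theta,a_{t+1})$. Its probability is at least $1/2$, since $\E(\norm z-\sqrt d)^2\le\E(\norm z^2-d)^2/d=2$. The lemma follows from $2^{5/4}\le3$.

\subsubsection{Proof of Theorem~\ref{thm:envelope}}

Let $f_s$ be the composition of $f$ with the projection of $\R$ onto $[-U_s,U_s]\cap[-1,1]$. Splitting an interval into pieces of length at most $h$ shows that $f_s$ satisfies \eqref{eq:coarse} with $\omega_s=\omega(U_s)$. In the model with links $f_s$, Lemma~\ref{lem:mgf} and Markov's inequality give
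\[
\Prob(|m_t|>U_t)\le\frac{\alpha}{t(t+1)}.
\]
With probability at least $1-\alpha$, that model therefore has $|m_t|\le U_t$ for all $t$.

Run the original model with the same $\theta$, seed and noise. On this event $f_t(m_t)=f(m_t)$ in every round, so the two runs coincide by induction.

\subsubsection{Proof of Theorem~\ref{thm:burnin}}

\emph{Part (i).}
Take $\alpha=1/2$. Since $2/3+1/2>1$, Theorem~\ref{thm:envelope} forces $U_{T+1}\ge x$. Let $C_0:=64\cdot177$ and
\[
y_t:=x_0^2+\frac{C_0}d\sum_{s<t}\omega(U_s)^2.
\]
Then $U_t^2\le y_t$ for $t\le T+1$, so $y_{t+1}-y_t\le C_0\,\omega(\sqrt{y_t})^2/d$. As $\omega$ is nondecreasing, $\int_{y_t}^{y_{t+1}}\omega(\sqrt y)^{-2}\,dy\le C_0/d$. Summing over $t\le T$ gives $2\cT(x_0,x)\le C_0T$.

\medskip
\noindent\emph{Part (ii).}
We may assume $\omega(h)>0$. Let $\varrho_j:=2^{j+1}h$, and run stages $j=0,1,\dots$ through the first index with $8\varrho_j\ge x$. All these stages have $\varrho_j\le x$. Stage $j$ will produce a unit vector with overlap at least $\min\{1/2,8\varrho_j\}$.

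Fix $j$ and write $\omega_j:=\omega(\varrho_j)$. Choose a window $[u,u']\subseteq[-\varrho_j,\varrho_j]$ with $u'-u\le h$ and $f(u')-f(u)\ge\omega_j/2$. We first find centers $\xi_i$ of norm at most $1/2$ such that $\inner{\xi_i}\theta\in[u-h,u'+h]$ with probability at least $c$.

For $j=0$, take independent uniform vectors of norm $1/2$. They have this property because $\sqrt d$ times a coordinate of a uniform unit vector is asymptotically standard Gaussian.

For $j\ge1$, the preceding stage supplies a unit vector $\bar x$ with overlap $r\ge4\varrho_j$. Bisect the interval $[v_-,v_+]=[-1/2,1/2]$ as follows. Play $v\bar x$ for $\lceil64\log d/\omega_j^2\rceil$ rounds, where $v$ is the midpoint. Set $v_+=v$ if the average observation exceeds $(f(u)+f(u'))/2$, and set $v_-=v$ otherwise.

Each average has error less than $\omega_j/4$, except with probability $2d^{-2}$. When it does, monotonicity preserves the inequalities $v_-r<u'$ and $v_+r>u$. After $\lceil\log_2\sqrt d\rceil$ steps we have $v_+r\in[u,u'+h]$, and we take $\xi_i=v_+\bar x$ for all $i$. Over all stages, the bisections use at most $C\log^3d/\omega(h)^2$ rounds and fail with probability $o(1)$.

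Now apply Lemma~\ref{lem:boost} with these centers. Writing $y=\inner{\xi_1}\theta$ and $\zeta=\inner{w_1}\theta$, we have
\[
\gamma=\E\big[\zeta\,\big(f(y+\zeta/2)-f(y-\zeta/2)\big)\big].
\]
The integrand is nonnegative. It is at least $2h\omega_j$ when $y\in[u-h,u'+h]$ and $|\zeta|\ge4h$. Hence $\gamma\ge ch\omega_j$.

Take $N_j=\lceil C_1d\varrho_j^2/\omega_j^2\rceil$. For a large universal $C_1$, the lemma gives the required overlap. Since $\omega_j\le2$, its failure probability is at most $C4^{-j}/C_1+C/d$. The total failure probability is below $1/3$ when $C_1$ and $d$ are large. Finally, $N_j\le C\,\cT(\varrho_j/2,\varrho_j)$, so $\sum_jN_j\le C\,\cT(h,x)$.

\subsubsection{Proof of Corollary~\ref{cor:phase}}

Here $\omega(r)\le2rh$. With $\alpha=1/2$ and $t\le d^3$, recursion \eqref{eq:U} gives
\[
U_t^2\le\frac{C\log d}{d}\exp(Ct/d^2).
\]
Thus $U_t<1/2$ for $t\le cd^2\log d+1$, if $c$ is small. With probability at least $1/2$, all these rounds have $|m_t|<1/2$ and regret at least $3/4$. This proves both lower bounds.

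For the upper bound, start from a uniform unit vector $\bar x$. Its overlap $r$ satisfies $|r|\ge h/10$ with probability at least $0.9$. Apply Lemma~\ref{lem:boost} with $\xi_i=\bar x/2$ and $N=C_1d^2$, where $C_1\ge400$ is an integer. Then $\gamma=r/d$, so the new overlap has absolute value at least $\min\{1/2,2|r|\}$, except with probability $24/(C_1r^2d)+C/d$. Repeat this step $O(\log d)$ times. The failure probabilities sum to less than $0.2$ when $C_1$ and $d$ are large.

\subsection{Proofs of Section~\ref{sec:smooth}}

\subsubsection{Proof of Proposition~\ref{prop:latent}}

Extend $f$ to a bounded $C^3$ function on $\R$ with bounded derivatives. We first run the policy with the parameter $\vartheta=S\theta\sim N(0,I/d)$, where $S=\norm\vartheta$ is independent of $\theta$. Throughout, $m_s$ still denotes $\inner{a_s}\theta$.

\medskip
\noindent\emph{Step 1: anti-concentration under the Gaussian prior.}
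Fix $t$, and condition on the seed, on $Y_1,\dots,Y_t$ and on $w:=\Pi_{W_t}\vartheta$. Let $d':=\dim W_t^\perp=d-O(1)$. The vector $P_t\vartheta$ has conditional density on $W_t^\perp$ proportional to $\exp(-d\norm y^2/2+\Lambda(y))$, where
\[
\Lambda(y):=-\frac12\sum_{s\le t}\big(Y_s-f(\inner{a_s}{w+y})\big)^2.
\]
Its Laplacian on $W_t^\perp$ satisfies
\[
-\Delta\Lambda(y)=\sum_{s\le t}\norm{P_ta_s}^2\,\phi_s(\inner{a_s}{w+y}),\qquad \phi_s:=(f')^2-f''\,(Y_s-f).
\]
Let $b\ge0$ be the least number with $-\Delta\Lambda\le bd'$ on the ball $\norm y\le2$. Then $\Lambda+b\norm y^2/2$ is subharmonic on this ball, and so is its exponential. The spherical means of that exponential are therefore nondecreasing in the radius.

Let $N\sim N(0,I_{d'}/(d+b))$. We have shown that on $[0,2]$ the conditional law of $\norm{P_t\vartheta}$ has a nondecreasing density with respect to the law of $\norm N$. For $x\le2$, the conditional probability of $\norm{P_t\vartheta}\le x$ is consequently at most
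\[
\frac{\Pr(\norm N\le x)}{\Pr(\norm N\le2)}\le\frac43\Pr(\norm N\le x).
\]
Apply the Chernoff bound $\Pr(\chi^2_{d'}\le(1-\epsilon)d')\le e^{-d'\epsilon^2/4}$ with $\epsilon=d^{-1/4}$, and take a union bound over $t$. For large $d$, outside an event of probability $e^{-c\sqrt d}$,
\begin{equation}\label{eq:anti}
\norm{P_t\vartheta}^{-2}\le\frac{d+b}{(1-d^{-1/4})\,d'}\qquad\text{for all }t\le T.
\end{equation}

\noindent\emph{Step 2: spectral relaxation.}
Suppose that $S\in[1-d^{-2},1]$. For $y\in W_t^\perp$ with $\norm y\le2$, write
\[
w+y-\theta=(y-P_t\vartheta)+(S-1)\theta.
\]
The first vector on the right is orthogonal to $W_t$ and has norm at most $3$. Apply \eqref{eq:spectral} to the completed blocks, and bound the fewer than $B$ remaining terms directly. This gives
\[
\sum_{s\le t}\inner{a_s}{w+y-\theta}^2\le Cd^2/k.
\]
Put $e_s:=Y_s-f(m_s)$. The function $\phi_s$ has Lipschitz constant at most $C(1+|e_s|)$, and $\phi_s(m_s)=f'(m_s)^2-f''(m_s)e_s$. By Cauchy--Schwarz, $bd'\le d^2\bar V_t$, where
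\[
\bar V_t:=V_t+\frac{|\tr(P_tM_t)|}{d^2}+\frac{C}{d\sqrt k}\Big(\sum_{s\le T}(1+e_s^2)\Big)^{1/2},
\qquad M_t:=\sum_{s\le t}f''(m_s)\,e_s\,a_sa_s^\top.
\]
Since $Z_t\ge\norm{P_t\vartheta}^2$, inequality \eqref{eq:anti} implies
\begin{equation}\label{eq:almost}
1/Z_t\le(1+o(1))(1+\bar V_t)\qquad\text{for all }t\le T,
\end{equation}
with a deterministic $o(1)$. This statement involves only $\theta$, the seed and the observations.

\medskip
\noindent\emph{Step 3: return to the sphere.}
The variable $dS^2$ is $\chi^2_d$, so $S\in[1-d^{-2},1]$ has probability at least $cd^{-3/2}$. Conditionally on this event, \eqref{eq:almost} fails with probability $o(1)$. For each such $S$, the Kullback--Leibler divergence between the laws of the history under $\theta$ and under $S\theta$ is at most $TL^2d^{-4}/2=o(1)$. By Pinsker's inequality, \eqref{eq:almost} also fails with probability $o(1)$ under $\Prob$.

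Under $\Prob$ we have $e_s=\varepsilon_s$, so $\sum_{s\le T}(1+e_s^2)\le3T$ with probability tending to one. Moreover,
\[
|\tr(P_tM_t)|\le|\tr M_t|+(\dim W_t)^{1/2}\norm{M_t}_F.
\]
Both $\tr M_t$ and $M_t$ are martingales whose increments have bounded second moments. By Doob's inequality, the maximum of the right side over $t\le T$ is $O(\sqrt T)=o(d^2)$ in probability. Since $V_t\le C$, the proposition follows.

\subsubsection{Proof of Theorem~\ref{thm:refined}}

Write $g_t:=g(t/d^2)$ and $q_t:=q(t/d^2)$. Work on the event of Proposition~\ref{prop:latent}, with $k$ to be chosen. We prove by induction that
\begin{equation}\label{eq:induct}
1/Z_t\le1+g_t-\kappa/2,\qquad 0\le t\le T.
\end{equation}
This suffices, because $a_{t+1}\in W_t$ implies $m_{t+1}^2\le1-Z_t\le q_t$.

Assume \eqref{eq:induct} at all times before $t$, and let $s$ belong to a block $j$ with $jB<t$. Since $\dot g\le L^2$, we have $g_{jB}-g_{s-1}\le L^2B/d^2\le\kappa/2$ for large $k$ and $d$. The induction hypothesis at time $jB$ gives $1/Z_{jB}\le1+g_{s-1}$. As $E_j\subseteq W_{jB}$, it follows that $\norm{\Pi_{E_j}\theta}^2\le q_{s-1}$.

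Let $\zeta_s:=\inner{a_s}{\theta-\Pi_{E_j}\theta}$. Both $m_s$ and $m_s-\zeta_s$ lie in $[-1,1]$, so
\[
m_s^2\le(m_s-\zeta_s)^2+2|\zeta_s|\le\norm{\Pi_{E_j}a_s}^2q_{s-1}+2|\zeta_s|.
\]
Using $E_j\subseteq W_t$ and $q_{s-1}\ge\kappa/2$, we obtain
\[
\norm{P_ta_s}^2\le1-\norm{\Pi_{E_j}a_s}^2\le1-\frac{m_s^2}{q_{s-1}}+\frac{4|\zeta_s|}{\kappa}.
\]
The function $G$ is nondecreasing in $g$, so $G(m_s,g_{s-1})/d^2\le g_s-g_{s-1}$. By \eqref{eq:spectral}, the sum of $|\zeta_s|$ over a block is at most $B/\sqrt k$. At most $B$ rounds up to time $t$ lie outside the blocks considered, and they contribute at most $L^2B/d^2$ to $V_t$. Therefore
\[
V_t\le g_t-\kappa+\frac{C}{\kappa\sqrt k}.
\]
For $k$ large in terms of $f$, $\tau$ and $\kappa$, Proposition~\ref{prop:latent} now gives \eqref{eq:induct}. The same argument covers $t=0$, where no hypothesis is needed.

\subsection{Proofs of Section~\ref{sec:alg}}

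\subsubsection{Proof of Theorem~\ref{thm:certificate}}

Put $\zeta_t:=\inner{w_t}\theta$ and $N_t:=\eta_t(Y_t-f(v_t\rho_t))\zeta_t$, so that $\inner{\mu_{t+1}}\theta=\sum_{i\le t}N_i$. Let $\E_t$ denote expectation given the past, before $w_t$ is drawn. Then $\E_tN_t=H_t(r_t)$.

The moments of a spherical coordinate satisfy $\E_t\zeta_t^{2j}\le(2j-1)!!\,((1-r_t^2)/n)^j$. Given also $w_t$, Minkowski's inequality bounds the $2j$-th moment of $Y_t-f(v_t\rho_t)$ by $K^{2j}(2j-1)!!$. Set
\[
\lambda:=\frac{\sqrt n}{3KL},\qquad y_t:=\frac49\,\frac{\eta_t^2}{L^2}(1-r_t^2)\le\frac12.
\]
Symmetrization and the inequality $((2j-1)!!)^2\le(2j)!$ give
\[
\E_te^{\pm\lambda(N_t-H_t(r_t))}\le\E_t\cosh(2\lambda N_t)\le\sum_{j\ge0}y_t^j\le e^{2y_t}.
\]
By Ville's inequality for nonnegative supermartingales, with probability at least $1-\alpha$,
\begin{equation}\label{eq:ville}
\Big|\inner{\mu_{t+1}}\theta-\sum_{i\le t}H_i(r_i)\Big|\le\frac1\lambda\Big[\log\frac2\alpha+\sum_{i\le t}\frac{\eta_i^2}{L^2}(1-r_i^2)\Big]\qquad\text{for all }t.
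\end{equation}
On this event, suppose that $r_i\in\cC_i$ for all $i\le t$. The right side is then at most $b_t$, and each $H_i(r_i)$ lies between the extremes of $H_i$ on $\cC_i$. Hence $r_{t+1}\in\cC_{t+1}$, which completes the induction.

\subsubsection{Proof of Proposition~\ref{prop:track}}

Define
\[
\Delta_t:=\max_{r\in\cC_t}|r-\rho_t|\le2,\qquad D_t:=d^{-1/3}+d^{-2}\sum_{i<t}\Delta_i,\qquad Q_t:=\sum_{i<t}\eta_i^2.
\]
A Taylor expansion gives $H_t(r)=\eta_ts_t(1-r^2)f'(v_tr)/n+O(d^{-5/2})$. By the choice of $\eta_t$,
\[
|H_t(r)-\eta_t^2|\le Cd^{-2}\big(|r-\rho_t|+d^{-1/2}\big).
\]

Since $w_t\perp\mu_t$, the squared norm of the iterate increases in round $t$ by $\eta_t^2(Y_t-f(v_t\rho_t))^2$. The conditional mean of this increment lies between $\eta_t^2$ and $\eta_t^2+Cd^{-2}(|r_t-\rho_t|+1/d)$. Its conditional variance is at most $Cd^{-4}$. By Doob's inequality, the martingale part of $\norm{\mu_t}^2$ stays below $d^{-2/3}$ in absolute value for $t\le T+1$, with probability $1-o(1)$.

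Work on the intersection of this event with \eqref{eq:ville}. Since $b_t\le C\log d/\sqrt d$, we have
\begin{equation}\label{eq:close}
\big|\norm{\mu_t}^2-Q_t\big|\le CD_t,\qquad \max_{r\in\cC_t}\big|\norm{\mu_t}\,r-Q_t\big|\le CD_t.
\end{equation}
Subtracting gives $\Delta_t\le CD_t/\norm{\mu_t}$.

While $v_t=0$ and $\norm{\mu_t}^2\le1/2$, we have $\eta_t^2\ge f'(0)^2/(4d^2)$. As $\norm{\mu_t}$ is nondecreasing, it follows that
\[
\norm{\mu_t}^2\ge c\min\{t/d^2,\sigma_0\}\qquad\text{for }t\ge d^{5/3}.
\]
The sum of $d^{-2}/\norm{\mu_t}$ over $d^{5/3}\le t\le T$ is therefore bounded. Up to time $\lceil d^{5/3}\rceil$ we have $D_t\le3d^{-1/3}$, and afterwards
\[
D_{t+1}\le D_t\big(1+Cd^{-2}/\norm{\mu_t}\big).
\]
Thus $D_t\le Cd^{-1/3}$ for all $t\le T+1$, and $\Delta_t\le Cd^{-1/6}$ for $t\ge d^{5/3}$.

Finally, let $\Phi(v,q)$ be the right side of \eqref{eq:ode}, extended by zero for $q\ge1$. It is bounded and continuous, and \eqref{eq:close} gives
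\[
\norm{\mu_t}^2=d^{-2}\sum_{i<t}\Phi(v_i,\norm{\mu_i}^2)+O(d^{-1/3}).
\]
By the Arzel\`a--Ascoli theorem, every sequence of such paths with $d\to\infty$ has a uniformly convergent subsequence. Each limit solves \eqref{eq:ode} with $q(0)=0$. That solution is unique, which proves the last claim.

\subsection{Proofs of Section~\ref{sec:limits}}

\subsubsection{Proof of Theorem~\ref{thm:limit}}

\emph{Lower bound.}
On the event of Theorem~\ref{thm:refined}, the realized overlaps give a solution $(v,q)$ of \eqref{eq:ode} with $g(0)=\kappa$. Since $\Psi$ is nonincreasing, the realized cost is at least the cost of this solution on $[0,\tau]$, minus $o(1)$. By Lemma~\ref{lem:delay} with $\sigma_0=\kappa/f'(0)^2$, the latter cost is at least $J(\tau)-\epsilon(\sigma_0)$. Costs are bounded, and the supremum over $\theta$ dominates the average. Hence $\liminf J_d(\tau)\ge J(\tau)-\epsilon(\sigma_0)$. Now let $\kappa\to0$.

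\medskip
\noindent\emph{Upper bound.}
By Lemma~\ref{lem:delay}, the value $J(\tau)$ is approached by controls that vanish on some interval $[0,\sigma_0]$. Approximate such a control in $L^1$ by continuous controls that vanish on the same interval. After time $\sigma_0$, the right side of \eqref{eq:ode} is Lipschitz in $(v,q)$. Gronwall's inequality shows that the solutions converge uniformly, and so the costs converge. Thus regular schedules approach $J(\tau)$.

Run \eqref{eq:alg} with a regular schedule, and output $a_{T+1}=x_{T+1}$. We have $m_t=v_tr_t+s_t\zeta_t$. Since $\E\zeta_t^6\le15/n^3$, a union bound shows that $\max_{t\le T}|\zeta_t|\to0$ in probability. The first $d^{5/3}$ rounds contribute $o(1)$ to the cost. By Proposition~\ref{prop:track} with $\alpha=1/d$, the expected cost converges to the cost of the schedule, uniformly in $\theta$.

\subsubsection{Proof of Corollary~\ref{cor:exact}}

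The maximum in the definition of $\tau^\star$ is continuous in $q$ and is at least $f'(0)^2$. Every solution of \eqref{eq:ode} satisfies
\[
\tau^\star\big(\sqrt{q(\sigma)}\big)\le\sigma+\tau^\star\big(\sqrt{q(0)}\big).
\]
Let $\tau<\tau^\star(x)$. Theorem~\ref{thm:refined}, with $\kappa$ small, shows that with probability tending to one a policy has no overlap of size $x$ up to round $T+1$.

Let $\tau>\tau^\star(x)$. A measurable choice of the maximizing $v$ gives an admissible pair with $q(\tau)>x^2$. The approximation in the preceding proof gives a regular schedule with the same property, and Proposition~\ref{prop:track} applies.

\subsubsection{Proof of Corollary~\ref{cor:linear}}

Take $\ell(m)=1-m$ and $\Psi=0$. For an admissible pair, let $\nu:=\sqrt{q(\tau)}$ and $y:=\sqrt{\nu^2-q}$. The identity
\[
\nu-v\sqrt q-\tfrac12(\nu+y)(1-v^2)=\tfrac12\big(\sqrt{\nu-y}-v\sqrt{\nu+y}\big)^2
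\]
and the relation $1-v^2=\dot q/(1-q)^2$ show that its cost is at least
\[
F(\nu):=(1-\nu)\tau+\frac12\int_0^{\nu^2}\frac{\nu+\sqrt{\nu^2-q}}{(1-q)^2}\,dq.
\]
Equality holds if we use $v=\sqrt{(\nu-y)/(\nu+y)}$ until $q=\nu^2$, and $v=1$ afterwards. The first phase lasts
\[
\tau_1(\nu):=\int_0^{\nu^2}\frac{\nu+y}{2y\,(1-q)^2}\,dq,
\]
so this control is feasible when $\tau_1(\nu)\le\tau$. Differentiation gives
\[
F'(\nu)=-\tau+\tau_1(\nu)+\frac{\nu^2}{(1-\nu^2)^2}.
\]
The derivative is negative near zero, and $F(\nu)\to\infty$ as $\nu\to1$. The minimizer is therefore interior and satisfies $\tau_1(\nu)<\tau$. Hence $J(\tau)=\min F$, and integration by parts gives the stated formula.

With $\epsilon=\sqrt{1-\nu^2}$ we have $F=\frac12\tau\epsilon^2(1+O(\epsilon^2))+\frac12\epsilon^{-2}(1+O(\epsilon))$. Its minimum is $(1+o(1))\sqrt\tau$ as $\tau\to\infty$.

\section{Supporting Lemmas}\label{app:support}

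\begin{lemma}[One boosting stage]\label{lem:boost}
Suppose $|f|\le1$ and fix $\theta$. Let $\xi_1,\dots,\xi_N$ be i.i.d.\ vectors of norm at most $1/2$, and let $w_1,\dots,w_N$ be uniform unit vectors, independent of each other and of the $\xi_i$. Let $D_i$ be the observation at $\xi_i+w_i/2$ minus the observation at $\xi_i-w_i/2$. Put $X:=\sum_iD_iw_i$, and assume that $\gamma:=\E[D_1\inner{w_1}\theta]\ne0$. Then
\[
\operatorname{sign}(\gamma)\,\frac{\inner X\theta}{\norm X}\ge\min\Big\{\frac12,\frac{|\gamma|\sqrt N}{10}\Big\}
\]
with probability at least $1-24/(N\gamma^2d)-C/N-C/d$.
\end{lemma}

\begin{proof}
Invariance under orthogonal maps fixing $\theta$ gives $\E[D_iw_i]=\gamma\theta$. Since $\E[D_i^2\mid w_i]\le6$, the covariance of $D_iw_i$ is at most $(6/d)I$. By Chebyshev's inequality, $\operatorname{sign}(\gamma)\inner X\theta\ge N|\gamma|/2$, except with probability $24/(N\gamma^2d)$.

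The variable $\norm{X-N\gamma\theta}^2$ has mean at most $6N$. Expanding the square bounds its variance by $CN+72N^2/d$. It is therefore at most $12N$, except with probability $C/N+C/d$. On both events, the normalized overlap is at least $A/\sqrt{A^2+12N}$ with $A=N|\gamma|/2$. This implies the claim.
\end{proof}

\begin{lemma}[Delaying a trajectory]\label{lem:delay}
Suppose Assumption~\ref{ass:smooth} holds, and let $\sigma_0\in(0,\tau)$. Let $(v,q)$ solve \eqref{eq:ode} on $[0,\tau]$, and suppose that $g:=q/(1-q)$ satisfies $0\le g(0)\le f'(0)^2\sigma_0$. Then there is an admissible pair $(\tilde v,\tilde q)$ with $\tilde v=0$ on $[0,\sigma_0]$ and $\tilde q(\tau)\ge q(\tau)-L^2\sigma_0$. Its cost exceeds that of $(v,q)$ by at most $\epsilon(\sigma_0)$, where $\epsilon(\sigma_0)$ does not depend on $(v,q)$ and tends to zero with $\sigma_0$.
\end{lemma}

\begin{proof}
Let $m:=v\sqrt q$. Set $\tilde g(\sigma)=f'(0)^2\sigma$ on $[0,\sigma_0]$, and afterwards let $\tilde g$ solve
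\[
\dot{\tilde g}(\sigma)=G\big(m(\sigma-\sigma_0),\tilde g(\sigma)\big).
\]
The function $\max\{g(\sigma-\sigma_0),\tilde g(\sigma_0)\}$ is a subsolution of this Lipschitz equation with the same initial value. Hence $\tilde g(\sigma)\ge g(\sigma-\sigma_0)$.

Put $\tilde q:=\tilde g/(1+\tilde g)$. For $\sigma>\sigma_0$, the control $\tilde v(\sigma):=m(\sigma-\sigma_0)/\sqrt{\tilde q(\sigma)}$ lies in $[-1,1]$, so the pair is admissible. Its running cost differs from the original one by at most $2\sigma_0\max|\ell|$. Also, $\tilde q(\tau)\ge q(\tau-\sigma_0)\ge q(\tau)-L^2\sigma_0$. The claim follows because $\Psi$ is nonincreasing and uniformly continuous.
\end{proof}

\end{document}
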